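# Factorization Versus Multiplier in IQC-Based Backward Reachability with Constant Real Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability analysis with integral quadratic constraints (IQCs) requires a multiplier and a time domain factorization of it. This paper asks which of the two can express that an uncertain real parameter is constant, and finds that it is the factorization. We consider polynomial systems that are affine in the perturbation output and the disturbance, with no feedthrough from these signals to the perturbation input. Suppose a polynomial controller steers a compact set to the target with a positive margin, and a designated input of each parameter block has no zero in that set. Then the set has a sum-of-squares certificate based on one hard factorization of the *static* small-gain multiplier, with a filter order independent of the margin. For uncertain actuator gains, a modification of the controller removes the nonvanishing condition. In contrast, every rational multiplier for a scalar parameter admits a dynamic perturbation at a fixed distance from the constant gains. In a double integrator example, soft IQCs of arbitrary order certify no initial condition, while a hard IQC certifies a set with nonempty interior.

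## I. Introduction

The backward reachable set (BRS) of an uncertain system consists of the initial states that a controller can bring to a target despite the uncertainty. Yin, Seiler and Arcak [1] inner-approximate it by combining an IQC [2] with a dissipation inequality imposed on a sublevel set of the storage function. They allow hard IQCs, which hold on every finite horizon, and soft IQCs, which hold on the infinite horizon. In their aircraft example with a constant uncertain gain, the soft IQC certifies the larger set. That comparison changes the multiplier and the type of factorization together. We ask how far each change can go on its own.

Soft IQCs enter dissipation arguments through finite-horizon bounds [3], [4] or $J$-spectral factorization [5]. Scherer and Veenman [6] introduced IQCs with a terminal cost and gave a convex family of them for a real parameter; see [7] for discrete time. These results give sufficient conditions for transient bounds. Dynamic multipliers are exact for *stability* of a linear time-invariant (LTI) loop with one repeated real parameter [6], [8]. For reachability, Rousse, Garoche and Henrion [9] obtain exact sets for LTI systems by using a hard IQC at all intermediate times. Their exactness is relative to the signals allowed by the given IQC, rather than to the uncertainty it covers. Convergent sum-of-squares (SOS) approximations without IQCs are known for time-varying parameters [10]. We know of no result showing that IQCs recover the reachable sets of nonlinear systems with constant parameters.

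This paper makes three contributions. First, we construct hard factorizations of $\eta\,\mathrm{diag}(I,-I)$ that confine the plant to an arbitrarily small neighborhood of its constant-parameter trajectories. The filter order stays fixed as the neighborhood shrinks. Under the structural and nonvanishing assumptions above, the SOS conditions of [1] therefore certify every compact set steered with a margin, for any number of possibly repeated parameters. Second, we extend this result to actuator uncertainty and the integrator controller of [1]. For one uncertain actuator gain, 38 filter states suffice. Third, we show that no choice of multiplier gives the same result for soft IQCs.

Section II treats hard IQCs, Section III actuator uncertainty, and Section IV soft IQCs. Section V gives two examples, and Section VI concludes.

### A. Notation

$\mathbb{RL}_\infty$ is the set of proper real rational functions without imaginary poles, and $\Pi^\sim(s)=\Pi(-s)^\top$. The $\mathcal L_2$ norm on $[0,t]$ is $\|\cdot\|_t$. The set of SOS polynomials is $\Sigma$, and $\mathrm i=\sqrt{-1}$. Vector inequalities are entrywise.

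## II. Backward Reachability with Hard IQCs

### A. Problem Setup

Consider, on $[0,T]$, the uncertain system
$$
\dot x_G=f(x_G,w,d)+g(x_G,w,d)u,\qquad v=h(x_G),\qquad w=\Delta v, \tag{1}
$$
with $v(t),w(t)\in\mathbb R^{n_v}$.

**Assumption 1.**

(i) The maps $f,g,h$ are polynomial, and $f,g$ are affine in $(w,d)$.

(ii) $\Delta$ is a constant matrix in $\mathbf\Delta:=\{\mathrm{diag}(\delta_1I,\dots,\delta_{n_\delta}I):\delta_i\in[-1,1]\}$.

(iii) $\|d\|_T<R$, where $R>0$.

(iv) The input set is $U=\{u:Pu\le b\}$, and the target is $X_T=\{x_G:p_x(x_G)\le0\}$ with $p_x$ polynomial.

The first channel of each block of $\Delta$ is called its *leading channel*. A polynomial control law $u=k(t,y)$ gives a closed loop
$$
\dot y=F_0(t,y)+F_w(t,y)w+F_d(t,y)d,\qquad v=h(y). \tag{2}
$$
For now $y=x_G$. In Section III, $y$ also contains the controller state. A *true trajectory* is a solution of (2) with $w=\Delta v$, $\Delta\in\mathbf\Delta$ and $\|d\|_T<R$. Define the relatively open set
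$$
\mathcal O:=\{(t,y)\in[0,T]\times\mathbb R^{n_y}: Pk(t,y)<b,\ \text{and } p_x(x_G)<0\text{ if }t=T\}.
$$

**Definition 1.** A compact set $K$ is *strictly steered* if all true trajectories from $K$ exist on $[0,T]$ and their graphs lie in one compact subset of $\mathcal O$.

### B. Integral Quadratic Constraints

Let $\Psi$ be a stable LTI filter with input $(v,w)$, output $z$ and state $x_\psi$, where $x_\psi(0)=0$. For a symmetric matrix $M$, set $J(t):=\int_0^tz^\top Mz\,ds$. A bounded causal operator satisfies the *hard* IQC $(\Psi,M)$ if $J(t)\ge0$ for all $t$ and all $v\in\mathcal L_2$. It satisfies the *soft* IQC if $J(\infty)\geq0$ for all $v\in\mathcal L_2$. The soft IQC depends only on the multiplier $\Pi=\Psi^\sim M\Psi$.

Let $x=(y,x_\psi)$ be the extended state, $F$ its vector field, and $p_t=t(T-t)$.

**Definition 2.** A *hard certificate* for $K$ consists of a hard IQC satisfied by all $\Delta\in\mathbf\Delta$ and a polynomial $V(t,x)$ such that $V(0,\cdot)\le0$ on $K\times\{0\}$ and
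$$
-(\partial_tV+\partial_xV\cdot F+z^\top Mz-d^\top d)-s_1p_t+(V-R^2)s_2\in\Sigma, \tag{3a}
$$
$$
-s_3p_x+V|_{t=T}-R^2\in\Sigma, \tag{3b}
$$
$$
b_i-P_ik-s_{4,i}p_t+(V-R^2)s_{5,i}\in\Sigma\quad\text{for all }i, \tag{3c}
$$
for some $\epsilon_0>0$ and $s_1,s_2,s_3-\epsilon_0,s_{4,i},s_{5,i}\in\Sigma$.

These are the SOS conditions of [1], with its level $\gamma$ absorbed into $V$. By [1, Theorem 1], they imply that true trajectories from $K$ reach $X_T$ with inputs in $U$.

We now construct the IQC. Fix an integer $m\ge3$ and introduce resonators $j=1,\dots,mn_v$, with $m$ assigned to each channel. Let $l(j)$ be the channel of resonator $j$, and let $c(j)$ be the leading channel of the same block. Fix rationally independent numbers $\nu_j\ge1$. For $\omega>0$, set $\omega_j=\omega\nu_j$ and $\lambda_j=-1+\mathrm i\omega_j$. Each signal $r\in\{v,w\}$ drives a copy of the filter
$$
\begin{aligned}
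\dot\ell^r&=-\ell^r+r, &\dot\rho_j^r&=\lambda_j\rho_j^r+\mathrm i\omega_jr,\\
\dot\alpha_j^r&=\lambda_j\alpha_j^r+\rho^r_{j,c(j)},\qquad &\dot\beta_j^r&=\lambda_j\beta_j^r+\alpha_j^r.
\end{aligned}\tag{4}
$$
Here $\ell^r\in\mathbb R^{n_v}$, $\rho_j^r\in\mathbb C^{n_v}$ and $\alpha_j^r,\beta_j^r\in\mathbb C$. Their real and imaginary parts form $x_\psi$, whose dimension is
$$
n_\psi=2n_v\big(1+m(2n_v+4)\big). \tag{5}
$$

For two pairs of real scalars, write $a\wedge e:=a^ve^w-a^we^v$. Given $\eta,\mu>0$, define the quadratic form
$$
\begin{aligned}
Z&:=\eta^2\sum_j\big(|\rho_j^v|^2-|\rho_j^w|^2\big)+Z_1,\\
Z_1&:=\mu\sum_j\big[(\mathrm{Re}\,\alpha_j^v)^2-(\mathrm{Re}\,\alpha_j^w)^2\big]+\mu^2\sum_j\mathrm{Re}\,\alpha_j\wedge\ell_{l(j)}
+\mu^2\!\!\sum_{\substack{j<j'\\c(j)=c(j')}}\!\!\mathrm{Re}\,\alpha_j\wedge\mathrm{Re}\,\beta_{j'}.
\end{aligned}\tag{6}
$$
Take $z=(v,w,x_\psi)$ and define $M$ by $z^\top Mz=\eta(|v|^2-|w|^2)+\dot Z$, with the derivative taken along (4). Then
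$$
J(t)=\eta\big(\|v\|_t^2-\|w\|_t^2\big)+Z(x_\psi(t)). \tag{7}
$$

**Lemma 1.** Every $\Delta\in\mathbf\Delta$ satisfies this hard IQC, and $\Psi^\sim M\Psi=\eta\,\mathrm{diag}(I,-I)$.

*Proof.* If $w=\Delta v$, each filter component driven by $w$ is the corresponding $\delta_i$ times the one driven by $v$. The wedge products in (6) vanish, and all other differences in (6) and (7) are nonnegative.

For arbitrary $v,w\in\mathcal L_2$ we have $x_\psi(t)\to0$. Hence $Z$ does not contribute to $J(\infty)$, and Parseval's identity gives the multiplier. ∎

The form $Z$ is a terminal cost in the sense of [6], with the symmetric and skew-symmetric structure of the usual scalings for real parameters. What is new is the use of the resonators. A nonzero $v(0)$ makes them ring, so the wedge products change sign rapidly and in distinct patterns. A lower bound on $J$ at all times then bounds each wedge product separately.

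### C. Trajectories Allowed by the IQC

Consider a solution of (2) and (4) on an interval $[0,\tau]\subseteq[0,T]$, with $x_\psi(0)=0$ and arbitrary $w,d\in\mathcal L_2$. Call it *$\sigma$-admissible* if
$$
\|d\|_t^2-J(t)\le R^2+\sigma\qquad\text{for all }t\in[0,\tau]. \tag{8}
$$
As in (3a), the IQC and the disturbance bound are merged into a single inequality.

**Proposition 1.** Let $K$ be compact. Suppose the true trajectories of (2) from $K$ exist on $[0,T]$ and are uniformly bounded, and the leading components of $h$ have no zero in $K$. Then there is an $m$ with the following property.

For every $\varepsilon>0$ there are $\eta,\mu,\omega$ such that, along every $\eta$-admissible trajectory from $K$, the state $y$ stays within $\varepsilon$ of a true trajectory with the same initial state. Moreover, $x_\psi$ is bounded uniformly over these trajectories.

If $\partial_yh\cdot F_d\equiv0$, one can take $m=3$.

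*Proof.* Assume $\varepsilon<1$, and let $\mathcal B$ be a closed ball containing the $1$-neighborhood of all true trajectories. It suffices to treat trajectories with $y\in\mathcal B$ on $[0,\tau]$, because the conclusion excludes a first contact with $\partial\mathcal B$.

Let $a_0>0$ be the minimum of $|h_c|$ over $K$ and the leading channels $c$. Set
$$
C_0:=2Re^T\max_c\max_{[0,T]\times\mathcal B}|\partial_yh_c\cdot F_d|,\qquad m:=3+\big\lfloor2T^2(8C_0/a_0)^4\big\rfloor. \tag{9}
$$
We choose $\eta$ small, then $\mu\ge1$ large, and then $\omega$ large. Constants $C$ are independent of all three. Constants $C_\eta$ may depend on $\eta$, and constants $C_*$ on $\eta$ and $\mu$. None depends on the trajectory.

*Step 1: Bounds independent of $\omega$.* Integration by parts in (4) gives
$$
e^{-\lambda_jt}\rho_j^v(t)=v(0)-e^{-\lambda_jt}v(t)+\int_0^te^{-\lambda_js}(\dot v+v)\,ds. \tag{10}
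$$
Therefore $|\rho_j^v(t)|^2\le C(1+\|w\|_t^2+\|d\|_t^2)$. Put $\mathcal E(t):=(1-\frac\eta2)\|d\|_t^2+\frac\eta2\|w\|_t^2$. For small $\eta$, (7) and (8) yield
$$
\mathcal E(t)+\eta^2\sum_j|\rho_j^w(t)|^2\le R^2+C\eta+Z_1(t). \tag{11}
$$

Let $X(t):=1+\|w\|_t^2+\|d\|_t^2+\sum_j|\rho_j^w(t)|^2$ and $Y(t):=\int_0^tX\,ds$. By (4), $|\alpha_j^r|^2+|\beta_j^r|^2\le CY$ and $|\ell^r|^2\le CX$. Thus (11) gives $X\le C_*(1+Y+\sqrt{XY})$, and so $X\le C_*(1+Y)$. Gronwall's inequality gives $X\le C_*$. In particular, $|x_\psi|\le C_*$.

*Step 2: Freeing the phases.* Let $\tau':=\tau-\omega^{-1/2}$. Until the last paragraph of the proof, assume $\tau'>0$.

The envelopes $\hat\alpha_j^r:=e^{-\lambda_jt}\alpha_j^r$ and $\hat\beta_j^r:=e^{-\lambda_jt}\beta_j^r$ are Lipschitz with constant $C_*$. The signals $\ell^r$ are $\frac12$-Hölder with constant $C_*$. For a vector of phases $\theta$, define $Z_1(t,\theta)$ by substituting $e^{-t+\mathrm i\theta_j}\hat\alpha_j^r(t)$ and $e^{-t+\mathrm i\theta_j}\hat\beta_j^r(t)$ for $\alpha_j^r$ and $\beta_j^r$. Then $Z_1(t)=Z_1(t,\omega\nu t)$ and
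$$
|Z_1(t,\theta)-Z_1(t',\theta')|\le C_*\big(|t-t'|^{1/2}+|\theta-\theta'|\big).
$$

By Kronecker's theorem, $\{\nu s:0\le s\le\sqrt\omega\}$ becomes arbitrarily dense in the torus as $\omega\to\infty$. Its translates have the same density. Given $t\le\tau'$ and $\theta$, apply (11) at a time $t'\in[t,t+\omega^{-1/2}]$ at which $\omega\nu t'$ is close to $\theta$. Since $\mathcal E$ is nondecreasing, for large $\omega$ we obtain
$$
0\le R^2+C\eta-\mathcal E(t)+Z_1(t,\theta)\qquad\text{for all }t\le\tau'\text{ and all }\theta. \tag{12}
$$

*Step 3: Separating the terms.* Adding $0$ or $\pi$ to $\theta_j$ multiplies $\alpha_j^r$ and $\beta_j^r$ by a sign $\epsilon_j$. The first sum in $Z_1$ is unchanged. The wedge products are multiplied by the distinct monomials $\epsilon_j$ and $\epsilon_j\epsilon_{j'}$. For a nonnegative function of independent uniform signs, the mean is nonnegative and bounds the absolute value of each coefficient. We apply this fact to (12) in three ways.

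First choose every $\theta_j$ so that $\mathrm{Re}(e^{\mathrm i\theta_j}\hat\alpha_j^v(t))=0$. Nonnegativity of the mean gives $\mathcal E(t)\le R^2+C\eta$. Hence, for small $\eta$,
$$
\|d\|_{\tau'}\le R+C\eta\le2R,\qquad\|w\|_{\tau'}\le C\eta^{-1/2}. \tag{13}
$$
Write $A_j^r:=\mathrm{Re}\,\hat\alpha_j^r$ and $B_j^r:=\mathrm{Re}\,\hat\beta_j^r$, so that $\dot B_j^r=A_j^r$. By (10) and (13), $|A_j^v|\le C_\eta$ on $[0,\tau']$.

Next set one phase $\theta_j$ to zero and keep the others as before. The mean gives
$$
(A_j^w)^2\le(A_j^v)^2+C/\mu. \tag{14}
$$

Finally take $\theta=0$. The mean is at most $C_\eta\mu$, while the wedge products have weight $\mu^2$. Therefore
$$
|A_j\wedge\ell_{l(j)}|\le C_\eta/\mu,\qquad|A_j\wedge B_{j'}|\le C_\eta/\mu \tag{15}
$$
on $[0,\tau']$, for all indices occurring in (6).

*Step 4: Enough resonators keep ringing.* Fix a block, with leading channel $c$. Along the trajectory, $\dot v_c+v_c=\phi_0+\phi_1w+\phi_2d$, where the $\phi_i$ are polynomials in $(t,y(t))$ and $\phi_2=\partial_yh_c\cdot F_d$. By Step 1, the functions $\phi_0,\phi_1,v_c$ have size and total variation at most $C_*$. Also,
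$$
\Big|\int_0^te^{-\lambda_js}ds\Big|\le\frac C\omega,\qquad\Big|\int_0^te^{-\lambda_js}w\,ds\Big|=\frac{e^t|\rho_j^w(t)|}{\omega_j}\le\frac{C_*}\omega.
$$
Integrating (10), and integrating by parts against these primitives, gives for each resonator of the block
$$
\Big|\hat\alpha_j^v(t)-tv_c(0)-\int_0^tD_j\,ds\Big|\le\frac{C_*}\omega,\qquad D_j(t):=\int_0^te^{-\mathrm i\omega_js}e^s\phi_2d\,ds.
$$

Call $j$ *good* if $|D_j|\le a_0/4$ on $[0,\tau']$. If $C_0=0$, every $j$ is good. Otherwise, (13) gives $\|e^s\phi_2d\|_{\tau'}\le C_0$, so $D_j$ is $\frac12$-Hölder with constant $C_0$. Since $D_j(0)=0$, a resonator that is not good has $|D_j|\ge a_0/8$ on a subinterval of $[0,\tau']$ of length $(a_0/(8C_0))^2$.

The Gram matrix of the functions $e^{\mathrm i\omega_js}$ on $[0,T]$ tends to $TI$. For large $\omega$ it follows that $\sum_j|D_j(t)|^2\le2TC_0^2$. Integrating in $t$ shows that at most $m-3$ resonators of the block are not good. Every channel therefore has at least three good resonators.

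Let $t_0:=\eta^3$. For good $j$ and large $\omega$,
$$
|A_j^v|\ge a_0t_0/2,\qquad|B_j^v|\ge a_0t_0^2/4\qquad\text{on }[t_0,\tau']. \tag{16}
$$

*Step 5: Recovering a constant parameter.* Suppose $t_0\le\tau'$, and write $\approx$ for equality up to $C_\eta/\mu$ on $[t_0,\tau']$. Let $j_1<j_2<\dots<j_*$ be the good resonators of the block. For these, set $\delta_j^A:=A_j^w/A_j^v$ and $\delta_j^B:=B_j^w/B_j^v$.

By (15) and (16), $\delta_j^A\approx\delta_{j'}^B$ whenever $j<j'$. Hence every good $j<j_*$ satisfies
$$
\delta_j^A\approx\delta_{j_*}^B\approx\delta_{j_1}^A\approx\delta_{j_2}^B.
$$
This includes $j=j_2$, so
$$
\dot\delta_{j_2}^B=\frac{A_{j_2}^v}{B_{j_2}^v}\big(\delta_{j_2}^A-\delta_{j_2}^B\big)\approx0.
$$
Thus there is a constant $\delta$ with $\delta_j^A\approx\delta$ for all good $j<j_*$. By (14) and (16), we may take $\delta\in[-1,1]$. Every channel $l$ of the block has such a resonator, so (15) gives $\ell_l^w\approx\delta\ell_l^v$.

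Collect these constants in a matrix $\Delta\in\mathbf\Delta$. If $\tau'<t_0$, take $\Delta=0$. Set $e:=\ell^w-\Delta\ell^v$. For $t\le\min(t_0,\tau')$, (13) gives $|e|\le C\sqrt{t_0/\eta}=C\eta$. Choosing $\mu$ large therefore ensures $|e|\le C\eta$ on all of $[0,\tau']$.

*Step 6: Comparing trajectories.* We have $w-\Delta v=\dot e+e$. By (13), the total variation of $F_w(t,y(t))$ on $[0,\tau']$ is at most $C\eta^{-1/2}$. Integration by parts gives
$$
\Big|\int_0^tF_w(s,y)(w-\Delta v)\,ds\Big|\le C\sqrt\eta\qquad(t\le\tau').
$$
Rescale $d$ on $[0,\tau']$ and extend it by zero, obtaining $\bar d$ with $\|\bar d\|_T<R$ and $\|d-\bar d\|_{\tau'}\le C\eta$. Let $\bar y$ be the true trajectory for $(y(0),\Delta,\bar d)$. Its vector field is Lipschitz on $\mathcal B$ with constant $C(1+|\bar d(t)|)$. Gronwall's inequality gives $|y-\bar y|\le C\sqrt\eta$ on $[0,\tau']$.

The remaining interval has length at most $\omega^{-1/2}$. By Step 1, both trajectories move by at most $C_*\omega^{-1/4}$ on it. This also covers the case $\tau'\le0$, with any true trajectory from $y(0)$. Choose $\eta$ so that $C\sqrt\eta\le\varepsilon/2$, then $\mu$ as in Step 5, and finally $\omega$ large enough. ∎

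### D. Robust Backward Reachability

It remains to turn this trajectory statement into a certificate. We follow the standard route of approximating a value function by a polynomial, as in [10], and add a high-degree term in the manner of [11]. We use the following Positivstellensatz [12], [13]:

> If $\{g_1\ge0,\ g_2\ge0\}$ is compact, every polynomial positive on it equals $S_0+S_1g_1+S_2g_2$ with $S_0,S_1,S_2\in\Sigma$.

**Lemma 2.** Let $(\Psi,M)$ be as in Lemma 1, and let $K$ be compact. Suppose that, for some $\sigma>0$, the graphs of all $\sigma$-admissible trajectories from $K$ lie in a compact set $\mathcal C\subset\mathcal O\times\mathbb R^{n_\psi}$. Then $K$ has a hard certificate with this IQC.

*Proof.* Since $\dot Z$ is affine in $w$, completing the square gives a new input $\zeta=(\sqrt\eta\,w-Lx_\psi,\ d)$, with $L$ a constant matrix, for which
$$
\dot x=\Phi_0(t,x)+\Phi_1(t,x)\zeta,\qquad d^\top d-z^\top Mz=|\zeta|^2-q(x). \tag{17}
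$$
Here $\Phi_0,\Phi_1,q$ are polynomial. Define
$$
\mathcal H(V):=\partial_tV+\partial_xV\cdot\Phi_0+\tfrac14|\partial_xV\cdot\Phi_1|^2+q.
$$

Choose a compact neighborhood $\mathcal C'$ of $\mathcal C$ in $\mathcal O\times\mathbb R^{n_\psi}$, and $\varrho$ such that $|x|<\varrho$ on $\mathcal C'$. In Steps 1 and 2, multiply $\Phi_0,\Phi_1,q$ by a smooth compactly supported function of $x$ that equals one for $|x|\le2\varrho$. The hypothesis is preserved, because admissible trajectories cannot reach $|x|=\varrho$. Below, $C$ denotes a generic constant.

*Step 1: A Lipschitz storage function.* Let $\kappa:=\sigma/(4+4T)$. Choose a Lipschitz function $\chi\ge0$ that vanishes on $(-\infty,R^2+\sigma/4]$ and equals a constant larger than $\sup|q|+\kappa$ on $[R^2+\sigma/2,\infty)$. Let $K_0:=K\times\{0\}$ and $\Gamma>0$. To each trajectory of (17), with arbitrary initial state, attach the cost
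$$
\dot c=|\zeta|^2-q(x)-\kappa+\chi(c),\qquad c(0)=\min\{\Gamma\,\mathrm{dist}(x(0),K_0)-\kappa,\ R^2+\sigma\}.
$$
For $t\in[0,T+1]$, let $W(t,x)$ be the infimum of $c(t)$ over trajectories with $x(t)=x$.

The input $\zeta=0$ bounds $W$ above, and $c(t)\ge\|\zeta\|_t^2-C$. The infimum may therefore be restricted to inputs of uniformly bounded energy. Gronwall's inequality then shows that $W$ is uniformly Lipschitz in $x$.

Appending a zero input gives $W(t+s,x)\le W(t,x)+Cs$. Conversely, any trajectory ending at $(t+s,x)$ satisfies
$$
c(t+s)\ge W(t,x)+\int_t^{t+s}\big(|\zeta|^2-C|\zeta|-C\big)\ge W(t,x)-C's.
$$
Thus $W$ is Lipschitz. At a point of differentiability, append a constant input for a short time and maximize the resulting inequality over that input. This gives
$$
\mathcal H(W)\le\chi(W)-\kappa\qquad\text{almost everywhere}. \tag{18}
$$

*Step 2: Its sublevel set.* Suppose $t\le T$ and $W(t,x)\le R^2+\sigma/4$. Choose a trajectory ending at $(t,x)$ with $c(t)<R^2+\sigma/2$. Since $\dot c>0$ at and above that level, $c<R^2+\sigma/2$ throughout $[0,t]$. Consequently,
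$$
\mathrm{dist}(x(0),K_0)\le(R^2+\sigma)/\Gamma,\qquad\int_0^s(|\zeta|^2-q)\le R^2+3\sigma/4\quad(s\le t).
$$
In particular, $\|\zeta\|_t$ is bounded independently of $\Gamma$.

Apply the same input from a nearest point of $K_0$. The state and the integral change by $O(1/\Gamma)$. For large $\Gamma$, the new trajectory is $\sigma$-admissible, so its graph lies in $\mathcal C$, and $(t,x)\in\mathcal C'$. Fix such a $\Gamma$.

*Step 3: A polynomial storage function.* Mollify $W$ with a kernel that averages over later times. Since $\mathcal H$ is convex in the gradient, Jensen's inequality preserves (18) up to an arbitrarily small error. Polynomial approximation in $C^1$ then gives $V_0$ with
$$
|V_0-W|\le\kappa/2,\qquad \mathcal H(V_0)\le\chi(W)-\kappa/2
$$
on $[0,T]\times\{|x|\le2\varrho\}$. By Step 2, on this set
$$
V_0(t,x)\le R^2\ \Longrightarrow\ (t,x)\in\mathcal C'\ \text{ and }\ \mathcal H(V_0)\le-\kappa/2. \tag{19}
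$$
Also, $V_0(0,\cdot)\le-\kappa/2$ on $K_0$.

Let $\vartheta:=|x|^2/(4\varrho^2)$. By (19), $V_0(T,\cdot)>R^2$ on $\{p_x\ge0,\ \vartheta\le1\}$. For small $\epsilon_0>0$, the Positivstellensatz gives
$$
V_0(T,\cdot)-R^2-\epsilon_0p_x=S_0+S_1p_x+S_2(1-\vartheta).
$$
Set $V:=V_0+(1+S_2)(2\vartheta)^n$ with $n$ even. Then
$$
V(T,\cdot)-R^2-(\epsilon_0+S_1)p_x=S_0+(2\vartheta)^n+S_2\big(1-\vartheta+(2\vartheta)^n\big).
$$
The last factor is a positive univariate polynomial in $\vartheta$, hence SOS. This proves (3b).

For large $n$, $V>R^2$ whenever $\vartheta\ge1$ and $t\in[0,T]$. Since $V\ge V_0$, (19) shows that $\mathcal S:=\{p_t\ge0,\ V\le R^2\}$ is a compact subset of $\mathcal C'$. On $\mathcal C'$ we have $2\vartheta\le\frac12$, so $V-V_0\to0$ in $C^1$ there. For large $n$ it follows that $V(0,\cdot)<0$ on $K_0$, and that $\mathcal H(V)<0$ and $Pk<b$ on $\mathcal S$.

Applying the Positivstellensatz on $\mathcal S$ to $b_i-P_ik$ gives (3c). Applying it to $-\mathcal H(V)$ gives (3a), because
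$$
-(\partial_tV+\partial_xV\cdot F+z^\top Mz-d^\top d)=\big|\zeta-\tfrac12(\partial_xV\cdot\Phi_1)^\top\big|^2-\mathcal H(V).\qquad∎
$$

**Theorem 1.** Let Assumption 1 hold. Suppose a polynomial control law $k$ strictly steers a compact set $K$, and the leading components of $h$ have no zero in $K$. Then $K$ has a hard certificate, with the same $k$, such that
$$
\Psi^\sim M\Psi=\eta\,\mathrm{diag}(I,-I)\qquad\text{for some }\eta>0.
$$
The filter order is (5), where $m$ depends only on the closed loop, $K$, $R$ and $T$. In particular, it does not depend on $U$ or $X_T$. If $d$ does not enter $\dot v$, then $m=3$ suffices.

*Proof.* Choose $\varepsilon$ so that the closed $\varepsilon$-neighborhood of the true graphs lies in $\mathcal O$. Proposition 1 verifies the hypothesis of Lemma 2 with $\sigma=\eta$. Lemma 1 identifies the multiplier. ∎

By Gronwall's inequality, the points strictly steered by $k$ form an open set, and every compact subset of it is strictly steered. If no leading component of $h$ is the zero polynomial, their zeros have measure zero. In that case Theorem 1 exhausts the volume of this open set.

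## III. Extension to Actuator Uncertainty

Now let $v=h(x_G,u)$, with $h$ polynomial. To keep the search over the control law convex for fixed $V$, [1] uses the controller
$$
\dot{\tilde x}=\tilde k(t,x_G,\tilde x),\qquad u=\tilde x,\qquad\tilde x(0)=0. \tag{20}
$$
The closed loop has the form (2), with $y=(x_G,\tilde x)$ and $k(t,y)=\tilde x$. Conditions (3) then imply those of [1, Theorem 2].

For uncertain actuator gains $v=u$, so $v(0)=0$ at every initial state and the nonvanishing hypothesis fails. The controller can supply the missing excitation.

**Theorem 2.** Let Assumption 1 hold with $v=h(x_G,u)$, and let $K\subset\mathbb R^{n_G}$ be compact. Suppose there are arbitrarily small $u_0$ for which the leading components of $h(\cdot,u_0)$ have no zero in $K$. This always holds for $v=u$. Suppose also that either

(a) a polynomial controller (20) strictly steers $K\times\{0\}$, or

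(b) $b>0$ and a memoryless polynomial law $u=k(t,x_G)$ strictly steers $K$.

Then, for some polynomial controller (20), the set $K\times\{0\}$ has a hard certificate with multiplier $\eta\,\mathrm{diag}(I,-I)$. If $d$ does not enter $\dot v$, as when $v=u$, then $m=3$ suffices. For a single channel this gives $n_\psi=38$.

*Proof.* We first show that (b) implies (a). Take $\tilde k=\Gamma(k(t,x_G)-\tilde x)$, so that
$$
\tilde x(t)=\int_0^t\Gamma e^{-\Gamma(t-s)}k(s,x_G(s))\,ds.
$$
While $x_G$ stays in a fixed ball, $\tilde x$ is bounded and $x_G$ is $\frac12$-Hölder, uniformly in $\Gamma$. Hence $|\tilde x(t)-k(t,x_G(t))|\le C(e^{-\Gamma t}+\Gamma^{-1/2})$, and this bound tends to zero in $\mathcal L_2[0,T]$.

By Gronwall's inequality, $x_G$ converges to the trajectory under $k$, uniformly in time, initial state, $\Delta$ and $d$. For large $\Gamma$, it therefore stays inside a suitably large ball and meets the terminal constraint with a uniform margin. The values $k(s,x_G(s))$ also meet the input constraint with a uniform margin. Since $\tilde x(t)$ is a convex combination of these values and $0$, (a) follows.

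Now assume (a). Let $\mathcal C_0\subset\mathcal O$ be a compact set containing the true graphs. Choose $\varepsilon$ so that its closed $4\varepsilon$-neighborhood lies in $\mathcal O$. Choose $u_0$ as in the hypothesis, with $|u_0|\le\varepsilon$ and so small that the true trajectories from $K\times\{u_0\}$ stay within $\varepsilon$ of $\mathcal C_0$. Proposition 1 gives an IQC whose $\eta$-admissible trajectories from $K\times\{u_0\}$ are uniformly bounded and have $(t,y)$ within $2\varepsilon$ of $\mathcal C_0$. Fix this IQC.

Let $\varphi_n(t):=(1-t/T)^n$, and use the polynomial controller $\tilde k_n:=\tilde k-\dot\varphi_nu_0$. The shifted state $\hat x:=\tilde x+\varphi_nu_0$ starts at $u_0$. In this coordinate, the extended system is (17) for the controller $\tilde k$, except that $\Phi_0,\Phi_1,q$ are evaluated at $\hat x-\varphi_nu_0$.

Cut off these functions outside a ball that contains, with ample margin, the bounded trajectories just described. An $\eta/2$-admissible trajectory for $\tilde k_n$ then has $\|\zeta\|_\tau\le C$, uniformly in $n$. Compare it, in shifted coordinates, with the trajectory for $\tilde k$ having the same initial state and the same $\zeta$. By Gronwall's inequality, the states and the integrals of $|\zeta|^2-q$ differ by at most
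$$
C\int_0^\tau\varphi_n(1+|\zeta|)\,dt\le C'\|\varphi_n\|_T\longrightarrow0.
$$

For large $n$, the comparison trajectory is thus $\eta$-admissible and within $\varepsilon$ of the shifted one. Undoing the shift, the trajectory for $\tilde k_n$ has bounded $x_\psi$ and has $(t,y)$ within $4\varepsilon$ of $\mathcal C_0$. In particular, the cutoff is never active. Lemma 2 applies with $\sigma=\eta/2$. ∎

Case (b) shows that, under these hypotheses, neither the integrator nor its zero initial state loses a compact set that memoryless polynomial feedback strictly steers.

## IV. Backward Reachability with Soft IQCs

By a *soft certificate* we mean one whose guarantee holds for every bounded causal operator satisfying a given soft IQC. The certificates of [1, Theorem 3] have this property, since that theorem assumes nothing more about $\Delta$.

Such certificates cannot benefit from the terminal cost (6). In the notation of [1], adding $\dot Z$ to $z^\top Mz$ is cancelled by subtracting $Z$ from both $V$ and $x_\psi^\top Y_{22}x_\psi$. Only the choice of multiplier remains, and the next theorem limits what it can achieve.

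**Theorem 3.** Let $\Pi=\Pi^\sim\in\mathbb{RL}_\infty^{2\times2}$ define a soft IQC satisfied by every constant $\delta\in[-1,1]$. Then this IQC is also satisfied by a causal LTI operator $\Delta_\Pi$, with gain at most one and a continuous impulse response, whose unit step response $w$ obeys
$$
\Big|\int_0^1\big(\tfrac12-t\big)w(t)\,dt\Big|\ge0.035. \tag{21}
$$
In particular, $w$ has $\mathcal L_2[0,1]$ distance more than $0.12$ from every constant, whatever the order of $\Pi$.

*Proof.* For $\zeta\in\mathbb C$, let
$$
Q_\omega(\zeta):=\Pi_{11}+2\,\mathrm{Re}(\Pi_{12}\zeta)+\Pi_{22}|\zeta|^2,
$$
with $\Pi$ evaluated at $\mathrm i\omega$. Testing the IQC with signals concentrated near $\pm\omega$ shows that $Q_\omega\ge0$ on $[-1,1]$. Now $Q_\omega(\zeta)+2\,\mathrm{Im}\,\Pi_{12}\,\mathrm{Im}\,\zeta$ is a convex combination of $Q_\omega(|\zeta|)$ and $Q_\omega(-|\zeta|)$. Hence
$$
|\zeta|\le1\ \text{ and }\ \mathrm{Im}\,\Pi_{12}(\mathrm i\omega)\,\mathrm{Im}\,\zeta\le0\quad\Longrightarrow\quad Q_\omega(\zeta)\ge0. \tag{22}
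$$

Let $\phi(\omega):=\int_0^1t(1-t)\sin\omega t\,dt$, so that $\int_0^\pi\phi\,d\omega=\frac12-\frac2{\pi^2}>0.296$. The function $\mathrm{Im}\,\Pi_{12}(\mathrm i\omega)$ is odd and rational. There are therefore a sign $\epsilon\in\{\pm1\}$ and a finite union of intervals $\mathcal I\subseteq[0,\pi]$ such that $\epsilon\,\mathrm{Im}\,\Pi_{12}\ge0$ on $\mathcal I$ and $\int_{\mathcal I}\phi\,d\omega\ge0.148$.

For $\mathrm{Re}\,s>0$, define
$$
\Lambda(s):=\frac12\int_{\mathcal I}\frac{\omega\,d\omega}{s^2+\omega^2},\qquad\Delta_\Pi(s):=\epsilon\tanh\Lambda(s).
$$
The substitution $a=\omega^2$ expresses the imaginary part as a Poisson integral:
$$
\mathrm{Im}\,\Lambda(s)=-\frac14\int_{\sqrt a\,\in\,\mathcal I}\frac{\mathrm{Im}(s^2)}{|s^2+a|^2}\,da.
$$
Thus $|\mathrm{Im}\,\Lambda|\le\pi/4$. For almost every $\omega>0$, its boundary value at $\mathrm i\omega$ is $-\pi/4$ on $\mathcal I$ and zero elsewhere.

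The function $\tanh$ maps the strip $|\mathrm{Im}\,\zeta|\le\pi/4$ into the closed unit disk and preserves the sign of the imaginary part. So $\Delta_\Pi$ is a real causal LTI contraction. By (22) and conjugate symmetry, it satisfies the IQC.

The impulse response of $\Lambda$ is $g_\Lambda(t)=\frac12\int_{\mathcal I}\sin\omega t\,d\omega$. Therefore
$$
\int_0^1t(1-t)g_\Lambda\,dt\ge0.074,\qquad|g_\Lambda(t)|\le\frac{\pi^2}4t.
$$
Its $n$-fold convolution is bounded by $(\pi^2/4)^nt^{2n-1}/(2n-1)!$. The Taylor coefficients of $\tanh$ have modulus at most one. Hence the impulse response $g_\Delta$ of $\Delta_\Pi$ is a locally uniformly convergent series of these convolutions, and
$$
\int_0^1t(1-t)\,|g_\Delta-\epsilon g_\Lambda|\,dt\le\sum_{n=3,5,\dots}\frac{(\pi^2/4)^n}{(2n-1)!\,(2n+1)(2n+2)}<0.003.
$$

Finally, $\int_0^1(\frac12-t)w\,dt=-\frac12\int_0^1t(1-t)g_\Delta\,dt$, which proves (21). The distance bound follows because $\frac12-t$ is orthogonal to constants and has norm $1/\sqrt{12}$. ∎

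## V. Examples

### A. Hovering with an Uncertain Thrust Gain

Consider $\ddot x_1=(1+\delta)(1+u)-1$ with $|\delta|\le1$, written as
$$
\dot x_1=x_2,\qquad\dot x_2=u+w,\qquad v=1+u.
$$
No disturbance enters. Take $T=1$, $U=[-0.01,0.01]$ and
$$
X_T=\big\{10^4(x_1-x_2/2)^2+x_2^2/4\le1\big\}.
$$
From the initial state $\xi$,
$$
x_1(1)-\tfrac12x_2(1)=\xi_1+\tfrac12\xi_2+\int_0^1\big(\tfrac12-t\big)(u+w)\,dt. \tag{23}
$$

*1) Hard IQCs.* Let $K=\{|\xi_1+\xi_2/2|\le0.005,\ |\xi_2|\le\frac12\}$. With $u=0$ and $w=\delta$, the quadratic form defining $X_T$ is at most $\frac14+\frac9{16}<1$ at time $1$. By Theorem 2, $K$ is certified by a hard factorization of the static multiplier with 38 filter states.

*2) Soft IQCs.* Suppose some $\xi$ has a soft certificate, with any rational multiplier $\Pi$ valid for $[-1,1]$. Its controller must reach $X_T$ both for $\Delta=0$ and for $\Delta=\Delta_\Pi$, with inputs $u$ and $u'$ in $U$. By (21), (23) and the gain bound, the two terminal values of $x_1-x_2/2$ differ by at least
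$$
0.035-\frac{\|u\|_T+2\|u'\|_T}{\sqrt{12}}\ge0.035-\frac{0.03}{\sqrt{12}}>0.026.
$$
Any two such values in $X_T$ differ by at most $0.02$. Thus **no initial state has a soft certificate**, for any multiplier order, storage function or controller.

### B. The Role of the Sublevel Set

Theorem 1 also depends on a feature of [1]: the dissipation inequality is required only where $V\le R^2$. Consider the uncontrolled system
$$
\dot x_1=x_2,\quad\dot x_2=w,\quad\dot x_3=0,\quad\dot x_4=x_3,\quad v=x_4,
$$
with $T=1$ and $K=\{(0,0,\pm1,1)\}$, so that $v=1\pm t$. Let $\Theta:=(6+3x_3)x_1-(3+x_3)x_2$ and $X_T=\{\Theta^2\le\frac14\}$. Every true trajectory ends with $\Theta=0$, so Theorem 1 certifies $K$.

Suppose a hard certificate for $K$ satisfied the dissipation inequality globally. Regard $J(1)$ as a quadratic form $Q(v,w)$. The parallelogram identity and validity for $\delta=\pm1$ give
$$
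Q(1+t,1-t)+Q(1-t,1+t)=2Q(1,1)+2Q(t,-t)\ge0.
$$
One of the two pairs $(v,w)=(1\pm t,1\mp t)$ therefore has $J(1)\ge0$. Integrating the dissipation inequality along it, with $d=0$, gives $V(1,x(1))\le0$, and hence $x_G(1)\in X_T$. But these pairs end with $\Theta=\pm1$. So no hard IQC certifies $K$ through a global dissipation inequality.

## VI. Conclusions

For constant real parameters, the reachability conditions of [1] can obtain from the factorization information that no multiplier supplies. Under the hypotheses of Theorems 1 and 2, hard factorizations of the static small-gain multiplier certify every strictly steered compact set. Soft IQCs can fail to certify any point, even for a two-state linear plant with one parameter.

These are existence results for the controller classes of [1]. The filter frequencies may be large, no bound is given on the degree of $V$, and we do not claim that the alternating algorithm of [1] finds the certificates. It remains open whether the nonvanishing hypothesis can be removed from Theorem 1, and whether a single hard IQC can do the same for unmodeled dynamics.
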